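# Delay-Independent Rates for Asynchronous Methods in Dual Formulations of Consensus Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider dual methods for consensus optimization when links are updated in an arbitrary order and at arbitrary relative speeds. Progress is counted in epochs, which are intervals whose updated links connect the network. We treat every method whose updates satisfy a sufficient decrease condition, including exact local minimization and regularized quasi-Newton steps on current gradients. For $n$ smooth, strongly convex functions of $p$ variables with condition number $\kappa$, we prove linear convergence at a rate independent of the lengths of the epochs. For a fixed decrease constant, halving the error takes $n^{O(\kappa)}$ epochs, and $(n\kappa)^{O(p)}$ epochs if the functions are quadratic. A token implementation gives rates of the same kind under unbounded message delays. We then show that the dimension must appear in the exponent. When $n$ and $\kappa$ exceed a fixed polynomial in $p$, there is a quadratic problem on a tree on which every such single-link method needs $\min\{n,\kappa\}^{\Omega(p)}$ epochs under some schedule.

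## I. Introduction

Consider a connected network of $n$ nodes in which node $i$ holds a smooth, strongly convex function $f_i:\mathbb R^p\to\mathbb R$. Using only exchanges between neighbors, the nodes must compute

$$
x^*:=\arg\min_{x\in\mathbb R^p}\sum_{i=1}^n f_i(x). \tag{1}
$$

Dual methods attach a multiplier to each link and adjust it until the endpoints agree. Their synchronous complexity is well understood [2]. Eisen, Mokhtari and Ribeiro [1] add a local curvature correction to obtain the method D-BFGS, and ask how it behaves when nodes do not wait for each other. They show that if all delays are bounded by a constant $B$, then some stepsize drives the dual gradient to zero. This leaves open what rate is possible when there is no such constant, and whether curvature corrections can improve it.

The available rates for asynchronous and time-varying methods typically rely on random activations or on bounds on delays and connectivity intervals [3]–[6]. The classical theory of total asynchrony removes these bounds, but uses conditions such as diagonal dominance [7], [8]. Dual gossip is known to converge under very weak scheduling assumptions [9], [10]. For quadratics, results on unrestricted products of projections give a rate, with constants at least exponential in the number of projections [11], [12].

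Scalar averaging is the notable exception. There, $O(n^2)$ connectivity intervals reduce the error by a constant factor, however long the intervals are [13]. The proof sorts the values of the nodes. It does not extend to vectors, because a curvature-weighted average of two points can leave the segment between them.

This paper determines what replaces that bound for problem (1). We first describe the dual problem (Section II) and the asynchronous methods under study (Section III), including an implementation that tolerates unbounded message delays (Section III-A). We then prove rates that are independent of the epoch lengths (Section IV). The number of epochs is polynomial in $n$ for fixed $\kappa$ in every dimension, and for quadratics it is polynomial in both $n$ and $\kappa$ for fixed $p$. We know of no earlier bounds with these properties for general vector problems.

Next we show that the degree of the second polynomial must grow linearly with $p$ (Section V). In particular, for quadratics with $\kappa=n^{\Theta(1)}$ and $p$ at most a small power of $n$, exact dual gossip needs $n^{\Theta(p)}$ epochs in the worst case. No curvature correction that acts on single links and gives sufficient decrease avoids this. We end with some open questions (Section VI).

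## II. Problem Formulation

Let $\mathcal G$ be the communication graph and $d$ its maximum degree. Orient its edges arbitrarily. Give each edge $e=(i,j)$ a multiplier $\lambda_e\in\mathbb R^p$ for the constraint $x_i=x_j$, and define

$$
y_i:=\sum_{e=(i,\cdot)}\lambda_e-\sum_{e=(\cdot,i)}\lambda_e,\qquad
x_i:=\arg\min_x\ \{f_i(x)-y_i^Tx\}.
$$

The dual problem is to minimize $h(\lambda):=\sum_i f_i^*(y_i)$, where $f_i^*$ is the convex conjugate. The gradient of $h$ with respect to $\lambda_e$ is $g_e=x_i-x_j$. Since $\sum_i y_i=0$, the dual error is

$$
V:=h(\lambda)-\min h=\sum_{i=1}^n\big[f_i(x^*)-f_i(x_i)-\nabla f_i(x_i)^T(x^*-x_i)\big]. \tag{2}
$$

The *center* of a set $S$ of nodes is

$$
\bar x_S:=\arg\min_x\sum_{i\in S}\big(f_i(x)-y_i^Tx\big). \tag{3}
$$

The center of $\{i\}$ is $x_i$, and the center of the whole network is $x^*$. Changing the multiplier of an edge with both endpoints in $S$ does not change $\bar x_S$.

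Write $\|v\|_Q^2=v^TQv$. If each $f_i$ is quadratic with Hessian $Q_i$, let $Q_S:=\sum_{i\in S}Q_i$. Then

$$
\bar x_S=Q_S^{-1}\sum_{i\in S}Q_ix_i,\qquad V=\frac12\sum_i\|x_i-x^*\|_{Q_i}^2 .
$$

## III. Asynchronous Dual Methods

At step $t$, an arbitrary set $\mathcal A_t$ of edges is active, and only their multipliers change. The most accurate update is exact minimization,

$$
\lambda_{\mathcal A_t}(t+1)\in\arg\min_{\lambda_{\mathcal A_t}}h, \tag{4}
$$

which sends the nodes of each connected component of $\mathcal A_t$ to their center. A cheaper choice is the quasi-Newton update

$$
\lambda_{\mathcal A_t}(t+1)=\lambda_{\mathcal A_t}(t)-\frac{\mu}{2d\Delta}\,H(t)\,g_{\mathcal A_t}(t),\qquad \Gamma I\preceq H(t)\preceq\Delta I, \tag{5}
$$

where $\mu$ is the strong convexity constant and $\Gamma>0$. The regularization in [1] enforces eigenvalue bounds of this form. The matrix $H(t)$ may be built from arbitrarily old information, but the gradient in (5) is current.

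Set $t_0=0$. Let $t_{k+1}$ be the first time at which the edges active during $[t_k,t_{k+1})$ connect all nodes. We call these intervals *epochs*. We impose no bound on their lengths or on how often an edge is used within one.

### A. Implementation with unbounded delays

Updates (4) and (5) need the participating nodes to be available together. Tokens remove this requirement. Auxiliary nodes are a standard device for delays [14], and quadratic weights are passed between nodes in [15].

Let $d_i$ be the degree of node $i$, and define

$$
\tilde f_i(x):=f_i(x)-\frac\mu4\|x\|^2,\qquad
\nu_e:=\frac\mu2\Big(\frac1{d_i}+\frac1{d_j}\Big)\quad\text{for } e=(i,j).
$$

Each edge has one token, which carries a vector $y_e$ and travels back and forth between its endpoints. Tokens are not lost, but their travel and waiting times are arbitrary.

**Algorithm 1: Token method at node $i$.** Initialize $y_i$ and all token vectors to zero. Whenever node $i$ is available:

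1. Collect the set $\mathcal I$ of tokens that have arrived.
2. Compute $x_i=\arg\min_x\big\{\tilde f_i(x)-y_i^Tx+\sum_{e\in\mathcal I}\big(\frac{\nu_e}2\|x\|^2-y_e^Tx\big)\big\}$.
3. Set $y_i\leftarrow y_i+\sum_{e\in\mathcal I}(y_e-\nu_ex_i)$.
4. For each $e\in\mathcal I$, set $y_e\leftarrow\nu_ex_i$ and send the token back.

The algorithm has no stepsize and uses no information about delays.

## IV. Convergence Analysis

We work under two assumptions.

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We write $\kappa=L/\mu$.

By (2), this gives

$$
\frac\mu2\sum_i\|x_i-x^*\|^2\le V\le\frac L2\sum_i\|x_i-x^*\|^2. \tag{6}
$$

**Assumption 2.** There is $\sigma>0$ such that, for all $t$ and all $e\in\mathcal A_t$,

$$
V(t)-V(t+1)\ge\sigma\mu\max\{\|g_e(t)\|^2,\|g_e(t+1)\|^2\}.
$$

**Lemma 1.** *Under Assumption 1, update (4) satisfies Assumption 2 with $\sigma=1/4$, and update (5) satisfies it with $\sigma=\Gamma/(16d\Delta)$.*

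*Proof.* The function $h$ is $(2/\mu)$-smooth in a single multiplier. Hence (4) decreases $h$ by at least $\frac\mu4\|g_e(t)\|^2$, and it leaves $g_e(t+1)=0$.

Jointly in all multipliers, $h$ is $(2d/\mu)$-smooth. Hence (5) decreases $h$ by at least $\frac{\mu\Gamma}{4d\Delta}\|g_{\mathcal A_t}(t)\|^2$, and it gives $\|g_{\mathcal A_t}(t+1)\|\le2\|g_{\mathcal A_t}(t)\|$. ∎

If an epoch makes little progress, every update in it joins nodes whose values are close. Very many such updates can still move a node a long way, so we do not add up their effects. Instead we construct a partition of the nodes that these updates leave exactly invariant. It is built by merging overlapping regions, an idea familiar from ball constructions in analysis [16].

Fix $\delta\ge0$. Assign to each nonempty set $S$ the ball

$$
\mathcal R(S):=\Big\{x:\|x-\bar x_S\|\le\frac\delta2|S|^{\kappa+1}\Big\}. \tag{7}
$$

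For quadratics, we may instead use the ellipsoid

$$
\mathcal R(S):=\Big\{x:\|x-\bar x_S\|_{Q_S}\le\frac{\delta\sqrt\mu}2\det(Q_S/\mu)^{3/2}\Big\}. \tag{8}
$$

In either case, $\mathcal R(\{i\})$ contains the Euclidean ball of radius $\delta/2$ around $x_i$. For (8), this follows from $\|Q_i\|\le\mu\det(Q_i/\mu)$.

**Lemma 2.** *Under Assumption 1, use either family of regions. If $S_1$ and $S_2$ are disjoint and their regions intersect, then*

$$
\mathcal R(S_1)\cup\mathcal R(S_2)\subseteq\mathcal R(S_1\cup S_2).
$$

*Proof.* Let $S=S_1\cup S_2$, and denote the three centers by $\bar x_1,\bar x_2,\bar x$. If $\delta=0$, they coincide. Otherwise rescale so that the radius for $S$ is one. By symmetry, it suffices to consider $x\in\mathcal R(S_1)$.

For (7), put $\tau=|S_2|/|S|$. The objective in (3) for $S$ is $\mu|S|$-strongly convex, and its gradient at $\bar x_1$ has norm at most $L|S_2|\,\|\bar x_1-\bar x_2\|$. Therefore

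$$
\|\bar x_1-\bar x\|\le\kappa\tau\|\bar x_1-\bar x_2\|.
$$

The corresponding bound for $\bar x_2$ and the triangle inequality show that $\kappa\tau$ can also be replaced by $1+\kappa(1-\tau)$. The regions intersect, so $\|\bar x_1-\bar x_2\|\le(1-\tau)^{\kappa+1}+\tau^{\kappa+1}$. Consequently,

$$
\|x-\bar x\|\le(1+\kappa\tau)(1-\tau)^{\kappa+1}+\big(1+\kappa(1-\tau)\big)\tau^{\kappa+1}\le(1-\tau)+\tau=1.
$$

Here we used $(1+\kappa s)(1-s)^\kappa\le1$ for $s\in[0,1]$.

For (8), change coordinates so that $Q_{S_1}+Q_{S_2}=I$, and put $\tau=\|Q_{S_2}\|$. The smallest eigenvalue of $Q_{S_1}$ is $1-\tau$. Both matrices have eigenvalues in $(0,1)$, so $\det Q_{S_1}\le1-\tau$ and $\det Q_{S_2}\le\tau$.

Every point of $\mathcal R(S_1)$ is therefore within Euclidean distance $(1-\tau)^{-1/2}(1-\tau)^{3/2}=1-\tau$ of $\bar x_1$. A point $z$ in both regions also satisfies $\|Q_{S_2}(z-\bar x_2)\|\le\tau^{1/2}\tau^{3/2}$. Since

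$$
x-\bar x=(x-\bar x_1)-Q_{S_2}(z-\bar x_1)+Q_{S_2}(z-\bar x_2),
$$

we obtain $\|x-\bar x\|\le(1-\tau)+\tau(1-\tau)+\tau^2=1$. ∎

Define *clusters* recursively. Every singleton is a cluster, and so is the union of two disjoint clusters whose regions intersect. A partition into clusters is *terminal* if the regions of its parts are pairwise disjoint. Any partition into clusters can be made terminal by repeated merging.

**Lemma 3.** *In the setting of Lemma 2, the nodes have a unique terminal partition, and every cluster lies in one of its parts.*

*Proof.* Call a cluster $S$ *nested* if $\mathcal R(S')\subseteq\mathcal R(S)$ for every cluster $S'\subseteq S$.

Suppose a set has a terminal partition with nested parts. Then every cluster within that set lies in one part, by induction on the construction of the cluster. Indeed, clusters lying in different parts have disjoint regions and cannot be merged.

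We now show by induction on $|S|$ that every cluster $S$ is nested. Given a cluster $S'\subseteq S$, start with $S'$ and the singletons of $S\setminus S'$, and merge until the partition is terminal. If several parts remained, they would be nested by induction. The preceding observation would then put $S$ inside one of them, which is impossible. So the merging reaches $S$, and Lemma 2 gives $\mathcal R(S')\subseteq\mathcal R(S)$.

The observation thus applies to every terminal partition. Any two of them refine each other and are equal. ∎

We can now state the convergence result.

**Theorem 1.** *Under Assumptions 1 and 2, every schedule satisfies $V(t_k)\le(1-\theta)^kV(0)$ with*

$$
\theta=\frac{8\sigma}{\kappa\,n^{2\kappa+3}}. \tag{9}
$$

*If the functions are quadratic and $Q=\sum_iQ_i$, the conclusion also holds with*

$$
\theta=\frac{8\sigma}{p\det(Q/\mu)^3}\ \ge\ \frac{8\sigma}{p\,(n\kappa)^{3p}}. \tag{10}
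$$

*Proof.* Fix an epoch. Let $D=V(t_k)-V(t_{k+1})$ and $\delta^2=D/(\sigma\mu)$. By Assumption 2, the values at the endpoints of an active edge are within distance $\delta$ both before and after its update. Their singleton regions intersect at both times.

Consider one step of the epoch. Each connected component of $\mathcal A_t$ is a cluster both before and after this step. Indeed, any partition of the component into several clusters is crossed by an active edge, and Lemma 2 then permits another merge.

Start from the partition into these components, counting untouched nodes as singletons. The update does not change the center of any union of these parts, so it does not change its region. The same merges therefore produce a terminal partition at both times. By Lemma 3, the terminal partition is constant throughout the epoch.

Every active edge lies inside a part of this partition, and the active edges connect the network. Thus there is only one part. By Lemma 2, every $x_i(t_k)$ lies in the region of the whole network, whose center is $x^*$.

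With the regions (7), inequality (6) gives

$$
V(t_k)\le\frac{Ln}2\cdot\frac{\delta^2}4n^{2\kappa+2}=\frac{\kappa n^{2\kappa+3}}{8\sigma}D.
$$

With the regions (8), use $\|v\|_{Q_i}^2\le\operatorname{tr}(Q^{-1}Q_i)\|v\|_Q^2$. These traces sum to $p$, so

$$
V(t_k)\le\frac p2\cdot\frac{\delta^2\mu}4\det(Q/\mu)^3=\frac{p\det(Q/\mu)^3}{8\sigma}D.
$$

In each case $D\ge\theta V(t_k)$. ∎

By (6), the squared primal error decays at the same rate. The theorem also covers time-varying graphs, since only the active edges enter its proof. For message delays we obtain the following.

**Corollary 1.** *Suppose Assumption 1 holds and $\mathcal G$ has $m$ edges. Consider any interval in which Algorithm 1 processes every token at both of its endpoints. Over this interval, the dual error of the problem formed by the nodes and tokens contracts by the factor $1-\theta$, where*

$$
\theta=\frac1{d\kappa\,(n+m)^{4d\kappa+3}}.
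$$

*For quadratics, one may also take $\theta=2/\big(p(2dn\kappa)^{3p}\big)$.*

*Proof.* Regard token $e$ as a node with function $\frac{\nu_e}2\|x\|^2$, adjacent to both endpoints of $e$. Since $\sum_e\nu_e=n\mu/2$, these functions and the $\tilde f_i$ sum to the objective in (1). All of them are $\mu/(2d)$-strongly convex and $L$-smooth.

An activation of Algorithm 1 is update (4) on the edges between a node and the tokens it holds. Concurrent activations involve disjoint variables, so they can be ordered by completion time. Apply Theorem 1 with $\sigma=1/4$. ∎

**Remark 1.** If the Hessians of a quadratic problem commute, update (4) separates into scalar problems. Applying (10) to each gives $\theta=2/(n\kappa)^3$ in every dimension. Thus diagonal test problems, such as those in [1], cannot exhibit the slowdown of exact updates established next.

## V. Lower Bound

A *single-link rule* is a deterministic procedure that changes $\lambda_e$ when edge $e$ alone is activated. It may use any past information, and it may even know all the Hessians.

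**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $p\ge2$ and $\min\{n,\kappa\}\ge Cp^{72}$. Then there are a tree on $n$ nodes with maximum degree three and quadratic functions with $I\preceq Q_i\preceq\kappa I$ and $V(0)>0$ at $\lambda(0)=0$, such that every single-link rule satisfying Assumption 2 has a schedule with*

$$
V(t_k)\ge\frac12V(0)\qquad\text{for all }k\le\min\{n,\kappa\}^{p/20}.
$$

For exact updates and $\kappa=n^{\Theta(1)}$, this matches (10) up to a constant factor in the exponent. Taking $\kappa=n$ and $p$ of order $n^{1/72}$ gives $\exp(n^{\Omega(1)})$ epochs. Hence no delay-independent bound for these methods is polynomial in $n$, $p$ and $\kappa$ jointly.

The first step of the proof replaces the actual updates by a process that is easier to design. For a configuration $z=(z_1,\dots,z_n)$, let $\|z\|_*^2=\sum_i\|z_i\|_{Q_i}^2$. Let $\Pi_S$ be the orthogonal projection that replaces each $z_i$, $i\in S$, by $Q_S^{-1}\sum_{j\in S}Q_jz_j$.

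A *virtual move on $S$* is any change $z\to z'$ that moves only nodes of $S$ and preserves their *momentum* $\sum_{i\in S}Q_iz_i$. Equivalently, $\Pi_Sz=\Pi_Sz'$. Its *cost* is

$$
\|z-\Pi_Sz\|_*^2+\|z'-\Pi_Sz'\|_*^2 .
$$

A virtual move may increase disagreement. The following lemma is a moving-target version of the union bound for products of projections [17].

**Lemma 4.** *Let $z(0),\dots,z(t)$ result from virtual moves on $S_0,\dots,S_{t-1}$ with total cost $\mathcal C$. If $x(0)=z(0)$ and $x(s+1)=\Pi_{S_s}x(s)$, then $V(0)-V(t)\le\mathcal C$.*

*Proof.* Let $r_s,a_s,a_s'$ be the images of $x(s),z(s),z(s+1)$ under $I-\Pi_{S_s}$. By orthogonality,

$$
\|x(s+1)-z(s+1)\|_*^2=\|x(s)-z(s)\|_*^2-\|r_s-a_s\|_*^2+\|a'_s\|_*^2 .
$$

Summing gives $\sum_s\|r_s-a_s\|_*^2\le\sum_s\|a_s'\|_*^2$. Therefore

$$
V(0)-V(t)=\frac12\sum_s\|r_s\|_*^2\le\sum_s\big(\|r_s-a_s\|_*^2+\|a_s\|_*^2\big)\le\mathcal C.\qquad\blacksquare
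$$

It remains to find a periodic sequence of cheap virtual moves that involves nodes whose values are very far apart. We build a hierarchy of machines, each of which uses one new coordinate to extend the reach of the preceding one.

Let $u_1,\dots,u_p$ be the coordinate vectors, let $U_k=\operatorname{span}(u_{k+1},\dots,u_p)$, and write $|\cdot|$ for the maximum norm. Take an integer $N\ge C_0p^8$, where $C_0$ is a sufficiently large absolute constant. Set

$$
P=\Big\lfloor\frac{N^2}{24p^2}\Big\rfloor,\qquad K=N^9,\qquad T=250000\,p^2PN,
$$

and define lengths by $\rho_0=1$, $\eta_k=\rho_{k-1}/10$ and $\rho_k=P\eta_k$.

Machine $\mathcal M_0$ is a path of $N^2$ nodes with Hessian $I$. For $1\le k\le p-1$, machine $\mathcal M_k$ consists of $\mathcal M_{k-1}$ and the following *level-$k$ nodes*:

- *Rails* numbered $0,\dots,N$, each with Hessian $I+(K-1)u_ku_k^T$.
- For every $l>k$ and $s\in\{-1,1\}$, a set of $6P$ *wedges* of type $su_l$, each with Hessian $I+(Nu_k+su_l)(Nu_k+su_l)^T$.

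There are at most $N^2$ rails and wedges in total. Attach each as a leaf to a different node of $\mathcal M_0$. Any remaining nodes have Hessian $I$ and form a path, the *tail*, attached to an end of $\mathcal M_0$.

The cross terms of opposite wedges cancel. Hence $Q_{\mathcal M_k}$ acts on $U_k$ as a scalar $M_k$, and

$$
N^2\le M_k\le N^2+p(N+1)+12Pp^2\le2N^2 .
$$

The Hessian of every node outside $\mathcal M_k$ preserves $U_k$.

We say that $\mathcal M_0$ is *at rest at $c$* if all its nodes are at $c$. It also carries a real number, its *charge*, used only for bookkeeping. For $k\ge1$, machine $\mathcal M_k$ is *at rest at $c\in U_k$ with charge $b$* if:

- $\mathcal M_{k-1}$ is at rest at $c$ with charge zero, and the level-$k$ wedges are at $c$.
- Rail $i$ is at $c+i\eta_ku_k$, except that rails $0$ and $N$ are displaced further by $-\beta u_k$ and $\beta u_k$, respectively.
- $|\beta|\le\eta_k/2$ and $b=b_k(\beta):=2K(N\eta_k\beta+\beta^2)$.

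For $k\ge1$, a machine at rest satisfies

$$
\sum_{i\in\mathcal M_k}\|z_i\|_{Q_i}^2=M_k\|c\|^2+b+\text{constant}. \tag{11}
$$

Put $w_k=8pN^2\rho_k^2$.

**Lemma 5.** *Let $\mathcal M_k$ be at rest at $c$ with charge $|b|\le Tw_k$. Let $J$ be a nonempty set of nodes outside $\mathcal M_k$, all at a point $x\in U_k$. Suppose $v\in U_k$ satisfies*

$$
|x-c|\le\rho_k,\qquad |v|\le\rho_k,\qquad |Q_Jv|\le M_k\rho_k. \tag{12}
$$

*Then at most $T^k$ virtual moves, each of cost at most $10pN^2$, take $J$ to $x'=x+v$ and leave $\mathcal M_k$ at rest at $c'=c-Q_Jv/M_k$ with charge*

$$
b'=b-(Q_Jv)^T(x-c+x'-c'). \tag{13}
$$

*Each move is on $\mathcal M_0\cup J'$, where $J'$ is either $J$ or a set of rails and wedges of $\mathcal M_k$. Every node of $\mathcal M_k\cup J$ takes part in some move.*

*Proof.* See Appendix A. ∎

We call this operation a *shift* of $J$ by $v$. Each level multiplies the cost of a shift by $T$, but multiplies its squared reach by $(P/10)^2\ge T\sqrt N$. Repeating this gain in each coordinate proves Theorem 2; see Appendix B.

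**Remark 2.** The schedules in Theorem 2 are adversarial and have very long epochs. With one exact update per edge in cyclic order, standard block descent bounds [18] give a number of epochs polynomial in $n$ and $\kappa$, in every dimension. The slowdown is caused by the additional updates, although none of them increases the error.

## VI. Conclusions

Dual methods with sufficient decrease converge linearly per epoch under arbitrary schedules, and tokens extend this guarantee to unbounded message delays. For quadratics, the number of epochs is polynomial in $n$ and $\kappa$ with degree $O(p)$. The lower bound shows that this degree is necessary for single-link rules, whatever curvature information they use.

We have not shown that the bound $(n\kappa)^{O(p)}$ holds for nonquadratic functions, nor that the exponent in (9) is optimal. The lower bound also does not cover methods, such as D-BFGS itself, that always update entire neighborhoods.

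## Appendix A: Proof of Lemma 5

Conditions (12) imply $|x'-c'|\le3\rho_k$, and hence $|b'-b|\le w_k$. Equation (13) says exactly that a shift preserves

$$
\|x\|_{Q_J}^2+M_k\|c\|^2+b. \tag{14}
$$

For $k=0$, make the stated change in one virtual move and update the charge by (13). The cost is at most $N^2(\|x-c\|^2+\|x'-c'\|^2)\le10pN^2$.

Now let $k\ge1$. Write $\eta=\eta_k$ and $M=M_{k-1}$, and call $\mathcal M_{k-1}$ the *carrier*. Its reach is $\rho_{k-1}=10\eta$. We implement the required shift by at most $T$ shifts of the carrier. The $u_k$ coordinate is called *axial*, and the $U_k$ component *transverse*. Site $i$ is the axial position $i\eta$. All rails and wedges below belong to level $k$.

The slope of $b_k$ on $[-\eta/2,\eta/2]$ is at least $KN\eta$. Moreover,

$$
2Tw_k=4\cdot10^6p^3P^3N^3\eta^2\le KN\eta^2/8 .
$$

Thus $b$ and $b'$ correspond to unique values $\beta$ and $\beta'$, both of magnitude at most $\eta/8$.

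**Elementary actions.** The carrier uses the following five actions.

1. *Step.* To go from site $i-1$ to site $i$, it shifts rail $i$ by $-(M\eta/K)u_k$. Its own recoil is $\eta u_k$. A backward step shifts the same rail by the opposite vector.

2. *Step with a wedge.* It shifts a wedge of type $su_l$ by $\eta u_k$, and then shifts rail $i$ by $-((M+N^2+1)\eta/K)u_k$. Its total recoil is $\eta u_k-(sN\eta/M)u_l$. A backward step uses the opposite vectors.

3. *Stroke.* It walks from site $0$ to site $N$ and back, taking a wedge along on one leg. This uses $3N$ shifts. Let $\omega\in U_k$ be the sum of the types of the wedges at site $N$. A stroke changes one coordinate of $\omega$ by one. By keeping only one sign of each type at site $N$, we can realize any integer vector with $|\omega|\le6P$.

4. *Drag by $a\in U_k$, with $|a|\le\eta$.* It walks to site $N$ and back, shifting each rail once by $a$. At each end site it also repeats the following $N$ times: shift all wedges there together by $a/N$, then shift the rail there axially so as to cancel the carrier's axial recoil. This uses at most $8N$ shifts.

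   Each wedge shift transfers axial momentum $\omega^Ta$ at site $N$ and $-\omega^Ta$ at site $0$, because all wedge types sum to zero. Note that $|\omega^Ta|\le6Pp\eta\le N^2\eta$. A drag therefore translates all level-$k$ nodes by $a$ and changes the end displacement $\beta$ by $-N\omega^Ta/K$.

5. *Trim by $\xi$, with $K|\xi|\le N^2\eta$.* It shifts rail $0$ by $-\xi u_k$, takes $N$ steps, shifts rail $N$ by $\xi u_k$, and steps back. This uses at most $3N$ shifts. Apart from the carrier's charge, its only net effect is to add $\xi$ to $\beta$.

The displacement of rail $i\ge1$ caused by completed steps is $-\eta/K$ times the total axial mass of the carrier and wedges that have stepped to site $i$ or beyond. The axial mass is $M$ for the carrier and $N^2+1$ for a wedge. This displacement has magnitude at most $\eta/4$, and vanishes when all of them are back at site $0$.

**Main phase.** Define transverse positions $q_r,c_r$ for $0\le r\le5P$, starting from $q_0=c_0=c$.

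- During the first $P$ increments, $q_r$ moves uniformly to $x$, while $c_r=c$.
- During the next $P$ increments, $q_r$ moves uniformly to $x'$ and $c_r$ moves uniformly to $c'$.
- During the last $3P$ increments, $q_r$ moves uniformly to $c'$, while $c_r=c'$.

By (12), all increments have maximum norm at most $\eta$, and $|c_r-q_r|\le3P\eta$. Let $\omega_r$ be a nearest integer vector to $M_k(c_r-q_r)/(N^2\eta)$. Then

$$
|\omega_r|\le6P,\qquad|\omega_r-\omega_{r-1}|\le5,\qquad\omega_0=\omega_{5P}=0.
$$

In round $r$, use at most $5p$ strokes to change $\omega_{r-1}$ into $\omega_r$, and then drag by $q_r-q_{r-1}$. In each of the middle $P$ rounds, finish by shifting $J$ by $v/P$. Shifts by zero are carried out too, so every node takes part. The total number of shifts is at most

$$
5P(15pN+8N+1)\le T_0:=100pPN.
$$

Let $\zeta_r$ be the carrier's transverse position after round $r$. A wedge of type $su_l$ at site $N$ has additional transverse momentum $sN^2\eta u_l$. Conservation of momentum therefore gives

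$$
M\zeta_r+(M_k-M)q_r+N^2\eta\,\omega_r=M_kc_r .
$$

Hence $|\zeta_r-q_r|\le\eta/2$ and $\zeta_{5P}=c'$.

We check that every shift satisfies (12) for the carrier. Within a round, strokes move it transversely by at most $5\eta$. Any part of a drag moves it transversely by at most $(M_k-M)\eta/M\le\eta$. Each set being shifted is within transverse distance $\eta$ of $q_{r-1}$. The transverse distance from the carrier to that set is thus at most $8\eta$.

All drags together change an end displacement by at most $5PN^3\eta/K\le\eta/8$. Every rail consequently stays within $\eta/2$ of its site. From the list of actions, the axial distance to a set being shifted is at most $4\eta$, the displacement of that set is at most $\eta$, and the recoil is at most $3\eta$. For the shifts of $J$, the last two bounds follow from (12) and $M_k\le2M$. All these quantities are below $10\eta$.

**Restoring the carrier's charge.** After the main phase, $J$ is at $x'$. The machine is in a rest configuration at $c'$, with some end displacement $|\tilde\beta|\le\eta/4$, except that the carrier may have a nonzero charge $\tilde b$. We have $|\tilde b|\le T_0w_{k-1}$.

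Each carrier shift preserves the analogue of (14). Adding these identities and using (11) gives

$$
b_k(\tilde\beta)+\tilde b=b'=b_k(\beta'). \tag{15}
$$

Since $w_{k-1}=800pN^2\eta^2$, the slope bound for $b_k$ yields

$$
K|\beta'-\tilde\beta|\le\frac{T_0w_{k-1}}{N\eta}=80000\,p^2P\cdot N^2\eta .
$$

Thus $80000p^2P$ equal trims move $\tilde\beta$ to $\beta'$. They obey the same distance bounds as the main phase. The conservation argument behind (15) now shows that the carrier's charge is zero.

In total we used at most $T_0+240000p^2PN\le T$ carrier shifts. Each changes the carrier's charge by at most $w_{k-1}$, so its magnitude never exceeds $Tw_{k-1}$. Every use of the induction hypothesis is therefore valid. The number of virtual moves is at most $T^k$, and the claims about the participating sets follow from the induction hypothesis. ∎

## Appendix B: Proof of Theorem 2

Take $N=\lfloor\min\{n,\kappa\}^{1/9}\rfloor$. For sufficiently large $C$, we have $N\ge C_0p^8$ and

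$$
N^{p/2}\ge\min\{n,\kappa\}^{p/20}.
$$

The machines use at most $2N^2<n$ nodes, so the tail is nonempty. The graph is a tree with maximum degree three, and all Hessian eigenvalues lie in $[1,N^9]\subseteq[1,\kappa]$.

Let $z(0)$ be the configuration in which $\mathcal M_{p-1}$ is at rest at the origin with charge zero, and the tail is at the origin. Define

$$
f_i(x)=\frac12\|x-z_i(0)\|_{Q_i}^2 ,
$$

so that $x(0)=z(0)$. Write $\rho=\rho_{p-1}$. The two end rails of the top level are at axial distance $N\rho/P$. They alone give

$$
V(0)\ge\frac K4\Big(\frac{N\rho}P\Big)^2\ge N^7\rho^2 .
$$

Apply Lemma 5 with $J$ equal to the tail and $v=0$. The resulting virtual moves return exactly to $z(0)$. Each acts on a connected set, and every edge of the tree lies within at least one of these sets.

Since $P\ge N^2/(48p^2)$, we have $(P/10)^2/T\ge\sqrt N$ for sufficiently large $C_0$. As $\rho=(P/10)^{p-1}$, the cost of this period is at most

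$$
10pN^2T^{p-1}\le10pN^2N^{-(p-1)/2}\rho^2\le\frac{V(0)}{10N^{p/2}} .
$$

Repeat the period $\lceil N^{p/2}\rceil$ times. By Lemma 4, the corresponding sequence of projections $\Pi_S$ leaves an error of at least $\frac45V(0)$.

It remains to realize these projections with the given rule. If a single edge $e=(i,j)$ is activated indefinitely, Assumption 2 and $V\ge0$ force $g_e\to0$. The center of $\{i,j\}$ is unchanged, so the configuration converges to its image under $\Pi_{\{i,j\}}$. For connected $S$, cyclic products of the edge projections within $S$ converge to $\Pi_S$ [19]. Finitely many activations of the edges within $S$, using each at least once, therefore approximate $\Pi_S$ on the current configuration to any desired accuracy.

There are finitely many projections to approximate, and they are nonexpansive. We can thus choose the accuracies so that the final error is at least $V(0)/2$. Every period activates all edges, so at least $N^{p/2}$ epochs have been completed by then. Since $V$ is nonincreasing, the theorem follows. ∎
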